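# THE LIMITS OF A POSTERIORI PARAMETER CHOICE FOR SIMPLIFIED REGULARIZATION OF NONLINEAR PROBLEMS IN HILBERT SCALES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

George and Nair (2003) proposed a discrepancy principle for simplified regularization in Hilbert scales, intended to give the rate of an a priori parameter choice without knowledge of the solution. We determine how far this aim can be reached for monotone equations $F(x)=y$, with penalty $L^s$, under a two-sided link condition of degree $a$. For linear $F$ it can always be reached. For nonlinear $F$ there is a threshold at $\sigma=s+a/2$. An a priori rate $\delta^{t/(t+a)}$ is recovered by a discrepancy principle if $t<\sigma$. If $\sigma<t<s+a$, there are almost linear operators for which no method recovers it for all solutions, although $F$ and the noise level $\delta$ are known. To match only the usual power-type a priori choices, over an interval of such $t$, a deterministic method needs order $\log(1/\delta)$ solves or evaluations in the worst case, against $O(\log\log(1/\delta))$ for linear $F$. Every discrepancy principle with a bounded number of solves per parameter then fails. For $s=0$ and without a link condition, an a priori exponent $p/(p+1)$, $0<p\le1$, drops in the worst case to exactly $p/(p+2)$.

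2020 Mathematics Subject Classification: 65J20, 65J15, 47J06, 47H05, 65Y20

## 1. Introduction

Simplified, or Lavrentiev, regularization is a standard way to stabilize an ill-posed equation
$$F(x)=y\tag{1.1}$$
with a monotone operator $F$ on a Hilbert space $H$. Let $\hat x$ be the solution, and let the available data satisfy $\|y-\tilde y\|\le\delta$. In the Hilbert scale $\{H_t\}$ generated by an operator $L$, one solves
$$F(x)+\alpha L^sx=\tilde y,\tag{1.2}$$
where $s\ge0$ is fixed and $\alpha>0$ has to be chosen.

Hilbert scales entered regularization theory through Natterer [9]. For positive self-adjoint $F$ with degree of ill-posedness $a$, George and Nair [3] obtained the rate $O(\delta^{t/(t+a)})$ for $\hat x\in H_t$, $0<t\le s+a$, by an a priori choice depending on $t$. In [4] they adapted the monotone error rule of Tautenhahn and Hämarik [15] in order to dispense with $t$ in part of this range. Behind these papers lies a general question: can a rule that sees only the data do as well as the best a priori choice for the actual solution?

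For linear problems with $s=0$ the answer is affirmative, and this property is called quasi-optimality (Plato and Hämarik [12], Plato [11]). For nonlinear problems, Tautenhahn [14] obtained rates for a discrepancy principle under a structural condition on $F'$. Other work, including [2, 5] in Hilbert scales, uses the balancing principle of Lepskii [8] and of Pereverzev and Schock [10]. That principle solves (1.2) for about $\log(1/\delta)$ parameters, and it competes only with monotone majorants of the regularization error. Hofmann, Kaltenbacher and Resmerita [6, Remark 7] turned to it for lack of rates with a discrepancy principle, and suspected an "intrinsic deficit of discrepancy principles in Lavrentiev regularization".

In this paper we show that there is such a deficit, and that part of it is shared by all methods. Put
$$\sigma=s+\frac a2,\qquad \kappa(t)=\frac t{t+a}.$$
Under the assumptions (2.1) and (2.2) below we prove the following. The counterexamples are constructed in the scale generated by $Le_j=je_j$.

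1. A discrepancy principle with two solves per parameter is quasi-optimal for linear $F$. For nonlinear $F$ it recovers every a priori rate $\delta^{\kappa(t)}$ with $t<\sigma$ (Theorems 4.1 and 4.3).
2. For $\sigma<t<s+a$ no method has this property, even if it knows $F$ completely. The exponent can fall arbitrarily close to $\kappa(\sigma)$ (Theorem 5.2). For $s=0$ the failure persists at every such $t$ for operators with a Lipschitz derivative and an arbitrarily small tangential cone constant.
3. Suppose that only the choices $\alpha=\delta^{(s+a)/(t+a)}$ are to be matched, for $t$ in a subinterval of $(\sigma,s+a)$. Then the balancing principle uses the least possible number of solves among deterministic methods, up to a constant factor. No rule succeeds that takes the largest parameter passing a test of boundedly many solves (Theorems 6.2 and 6.3).

For $s=0$ we also find the exact loss when only monotonicity and continuity are assumed (Theorem 5.3).

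The lower bounds are the main results, and we know of no earlier ones of this kind for simplified regularization. In contrast to Bakushinskii's veto [1], they hold with a known noise level. For $s=0$ the threshold rate is $\delta^{1/3}$. This rate is known as the limit of what adjoint and variational source conditions imply [6, 13]. Here it appears as the limit of what can be extracted from the data.

## 2. Preliminaries

Let $H$ be a real Hilbert space and $L\ge I$ an unbounded self-adjoint operator. The space $H_t$ has the norm $\|x\|_t=\|L^tx\|$. For $N\ge1$ let $P_N$ be the spectral projection of $L$ for $[1,N]$, and let $Q_N=I-P_N$. Then
$$\|P_Nx\|_t\le N^{t-r}\|x\|_r,\qquad \|Q_Nx\|_r\le N^{r-t}\|x\|_t,\qquad r\le t.$$
We assume that, for some $\Gamma>1$,
$$\text{the spectral projection of $L$ for $[N,\Gamma N]$ is nonzero for all }N\ge1.\tag{2.1}$$
We also assume that $F:H_{-a/2}\to H_{a/2}$, where $a>0$, satisfies the link condition
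$$\langle F(x)-F(z),x-z\rangle\ge m\|x-z\|_{-a/2}^2,\qquad \|F(x)-F(z)\|_{a/2}\le M\|x-z\|_{-a/2},\tag{2.2}$$
with $0<m\le1\le M$.

The operators of [3, 4] are included. Indeed, for positive self-adjoint $A$, the relation $c_1\|x\|_{-a}\le\|Ax\|\le c_2\|x\|_{-a}$ gives $c_1L^{-a}\le A\le c_2L^{-a}$ by the Heinz inequality. A nonlinear example is the map from $x$ to the solution $u\in H^1_0(\Omega)$ of $-\operatorname{div}\mathbf a(\nabla u)=x$, where $\Omega$ is a bounded domain and $\mathbf a$ is Lipschitz and strongly monotone. Here $a=2$, and $L$ is a multiple of $(-\Delta)^{1/2}$ on $L^2(\Omega)$.

Throughout we write
$$\alpha=N^{-(s+a)},\qquad N\ge1.$$
The map $F+\alpha L^s:H_{s/2}\to H_{-s/2}$ is Lipschitz and strongly monotone, hence bijective. One application of its inverse is called a *solve*. Let $\hat x\in H$ and $y=F(\hat x)$. Let $x_N$ and $\tilde x_N$ solve (1.2) with data $y$ and $\tilde y$ respectively, and put
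$$b(N)=\|x_N-\hat x\|,\qquad \mathcal E(\delta)=\inf_{N\ge1}\ \sup_{\|\tilde y-y\|\le\delta}\|\tilde x_N-\hat x\|.$$
Thus $\mathcal E(\delta)$ is the error of the best a priori choice for $\hat x$.

We use the norm
$$|e|_N^2=N^a\|e\|_{-a/2}^2+N^{-s}\|e\|_{s/2}^2 .$$
Since $(N/\lambda)^a+(\lambda/N)^s\ge1$ for $\lambda>0$, we have $\|e\|\le|e|_N$.

**PROPOSITION 2.1.** *Let $x,z\in H_{s/2}$ satisfy $F(x)-F(z)+\alpha L^s(x-z)=f_1+f_2$, with $f_1\in H$ and $f_2\in H_{a/2}$. Then*
$$m|x-z|_N\le N^a\|f_1\|+N^{a/2}\|f_2\|_{a/2}.$$
*In particular, $\|\tilde x_N-x_N\|\le\delta N^a/m$.*

*Proof.* Testing with $e=x-z$ gives
$$mN^{-a}|e|_N^2\le\langle f_1+f_2,e\rangle.\tag{2.3}$$
The right side is at most $(\|f_1\|+N^{-a/2}\|f_2\|_{a/2})|e|_N$. $\square$

**PROPOSITION 2.2.** *There are $c,C>0$, depending only on $s,m,M,\Gamma$, such that*
$$c\,(b(N)+\delta N^a)\le\sup_{\|\tilde y-y\|\le\delta}\|\tilde x_N-\hat x\|\le C\,(b(N)+\delta N^a).$$

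*Proof.* The upper bound follows from Proposition 2.1. For the lower bound, take a unit vector $h$ in the spectral subspace for $[N,\Gamma N]$. Put $\tilde y=y+\delta h$ and $e=\tilde x_N-x_N$. Then
$$\delta=\langle F(\tilde x_N)-F(x_N),h\rangle+\alpha\langle L^se,h\rangle\le(M+\Gamma^{s/2})N^{-a}|e|_N.$$
By (2.3), $mN^{-a}|e|_N^2\le\delta\|e\|$. Hence $\|e\|\ge m(M+\Gamma^{s/2})^{-2}\delta N^a$. The supremum is at least $\max\{b(N),\|e\|/2\}$. $\square$

We shall need the balancing principle in the following form (cf. [8, 10]).

**PROPOSITION 2.3.** *Let $u_1,\dots,u_n\in H$ and $0<d_1\le\dots\le d_n$. Let $i$ be the least index with $\|u_i-u_l\|\le4d_l$ for all $l\ge i$. If $k\le n$ and $\|u_l-\hat x\|\le2d_l$ for all $l\ge k$, then $\|u_i-\hat x\|\le6d_k$.*

*Proof.* The index $k$ satisfies the defining condition. So $i\le k$ and $\|u_i-u_k\|\le4d_k$. $\square$

## 3. The Discrepancy Principle

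Let $\tilde z_N$ be the second iterate, defined by $F(\tilde z_N)+\alpha L^s(\tilde z_N-\tilde x_N)=\tilde y$, and put
$$\Psi(N)=\|F(\tilde z_N)-\tilde y\|+N^{-a}\|\tilde z_N-\tilde x_N\|.$$
For linear $F$ and $s=0$, this is twice the modified discrepancy of [12]. The next two proofs use auxiliary elements, in the spirit of Hofmann and Mathé [7].

**LEMMA 3.1.** *There is $C_1=C_1(m,M)$ such that $\Psi(N)\le C_1(\delta+N^{-a}b(N))$.*

*Proof.* Let $B=b(N)+\delta N^a$ and $d=\hat x-\tilde x_N$, so that $\|d\|\le B/m$. Put $w=\tilde x_N+P_Nd=\hat x-Q_Nd$. Then
$$F(\tilde z_N)-F(w)+\alpha L^s(\tilde z_N-w)=[\tilde y-y-\alpha L^sP_Nd]+[F(\hat x)-F(w)].$$
Proposition 2.1 gives $m|\tilde z_N-w|_N\le\delta N^a+(1+M)\|d\|$. Consequently
$$\|\tilde z_N-\tilde x_N\|+N^{a/2}\|\tilde z_N-\hat x\|_{-a/2}\le CB.$$
The residual $\rho=F(\tilde z_N)-\tilde y=-\alpha L^s(\tilde z_N-\tilde x_N)$ satisfies
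$$\|P_N\rho\|\le N^{-a}\|\tilde z_N-\tilde x_N\|,\qquad\|Q_N\rho\|\le\delta+MN^{-a/2}\|\tilde z_N-\hat x\|_{-a/2}.$$
Together these give $\Psi(N)\le C_1N^{-a}B$. $\square$

Define
$$K(N)=\inf_{z\in H_\sigma}\big(\|\hat x-z\|+N^{-\sigma}\|z\|_\sigma\big).$$
The function $K$ is nonincreasing, $N^\sigma K(N)$ is nondecreasing, and $\|Q_N\hat x\|\le K(N)\le\|\hat x\|$.

**LEMMA 3.2.** *There is $C_2=C_2(m,M)\ge1$ such that $b(N)+N^{-\sigma}\|x_N\|_\sigma\le C_2K(N)$.*

*Proof.* For $z\in H_\sigma$ put $B=\|\hat x-z\|+N^{-\sigma}\|z\|_\sigma$ and $w=z+P_N(\hat x-z)$. Each of $\|\hat x-w\|$, $N^{a/2}\|\hat x-w\|_{-a/2}$ and $N^{-\sigma}\|w\|_\sigma$ is at most $B$. Apply Proposition 2.1 to $x_N$ and $w$, with $f_1=0$ and $f_2=F(\hat x)-F(w)-\alpha L^sw$. Since $N^{a/2}\alpha=N^{-\sigma}$, we get $m|x_N-w|_N\le(M+1)B$. Thus
$$b(N)+N^{a/2}\|x_N-\hat x\|_{-a/2}\le CB.$$
Finally, $\alpha L^sx_N=F(\hat x)-F(x_N)$ gives $N^{-\sigma}\|x_N\|_\sigma\le MN^{a/2}\|x_N-\hat x\|_{-a/2}$. $\square$

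Fix $\tau\ge C_1(1+C_2)$. The discrepancy principle selects any $N_\delta\in\{1,2,4,8,\dots\}$ such that
$$\Psi(N_\delta)\le\tau\delta,\qquad\text{and either }N_\delta=1\text{ or }\Psi(N_\delta/2)>\tau\delta.\tag{3.1}$$

**THEOREM 3.3.** *A parameter satisfying (3.1) exists. It can be found with $O(\log\log(1/\delta))$ solves as $\delta\to0$, uniformly for bounded $\|\hat x\|$. If $R\ge1$ and $b(N)\le C_2\delta R^a$ for all $N\ge R$, then $N_\delta\le2R$.*

*Proof.* For such an $R$, Lemma 3.1 gives $\Psi(N)\le\tau\delta$ for all $N\ge R$. This proves the last assertion. By Lemma 3.2, $R^a=1+\|\hat x\|/\delta$ is always admissible. Test $N=2^k$ for $k=0,1,2,4,8,\dots$ until $\Psi(N)\le\tau\delta$. Unless $k=0$ passes, bisect in $k$, keeping a failing lower and a passing upper endpoint. This yields (3.1) within the stated number of solves. $\square$

## 4. Error Estimates

In this section $C$ depends only on $a,s,m,M,\Gamma,\tau$.

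**THEOREM 4.1.** *If $F$ is linear, then $\|\tilde x_{N_\delta}-\hat x\|\le C\,\mathcal E(\delta)$ for all $\hat x\in H$ and $\delta>0$.*

*Proof.* For $N\le N'$ write $\beta=(N')^{-(s+a)}$ and $\theta=\beta/\alpha\in(0,1]$. We first show that the error is monotone up to a constant:
$$b(N')\le C_2b(N).\tag{4.1}$$
Let $S=(F+\beta L^s)^{-1}F$. Lemma 3.2, with any $v\in H$ in place of $\hat x$, gives $\|v-Sv\|\le C_2\|v\|$. For $e=x_N-\hat x$ we have $(F+\beta L^s)x_N=y+(1-\theta)Fe$. Therefore $x_{N'}-\hat x=\theta e+(1-\theta)(e-Se)$, and (4.1) follows.

Now fix $N_0\ge1$ and define $R\ge N_0$ by $\delta R^a=b(N_0)+\delta N_0^a$. By (4.1) and Theorem 3.3, $N:=N_\delta\le N':=2R$. The element $u=\theta\tilde x_N+(1-\theta)\tilde z_N$ satisfies
$$(F+\beta L^s)u-\tilde y=(1-\theta)^2(F\tilde z_N-\tilde y).$$
Hence $\|u-\tilde x_{N'}\|\le C\delta R^a$ by Proposition 2.1. Also $\|u-\tilde x_N\|\le\tau\delta N^a$ by (3.1), and $\|\tilde x_{N'}-\hat x\|\le C\delta R^a$ by (4.1). The error is thus at most $C(b(N_0)+\delta N_0^a)$. Take the infimum over $N_0$ and use Proposition 2.2. $\square$

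**LEMMA 4.2.** *For every $F$ satisfying (2.2),*
$$\|\tilde x_{N_\delta}-\hat x\|\le C\inf_{N\ge1}\big(K(N)+\delta N^a\big).$$

*Proof.* Fix $N_0\ge1$ and define $R$ by $\delta R^a=K(N_0)+\delta N_0^a$. By Lemma 3.2 and Theorem 3.3, $N:=N_\delta\le2R$. Put $e=\tilde z_N-\hat x$. From (2.2) and (3.1) we get $m\|e\|_{-a/2}^2\le(\tau+1)\delta\|e\|$. Hence
$$\|P_{2R}e\|^2\le C\delta R^a\|e\|.$$
By Lemma 3.2 and the monotonicity of $N^\sigma K(N)$,
$$\begin{aligned}\|Q_{2R}e\|&\le\|\tilde z_N-\tilde x_N\|+\|\tilde x_N-x_N\|+(2R)^{-\sigma}\|x_N\|_\sigma+\|Q_{2R}\hat x\|\\&\le C\delta R^a+(C_2+1)K(2R)\le C\delta R^a.\end{aligned}$$
It follows that $\|e\|\le C\delta R^a$. It remains to add $\|\tilde z_N-\tilde x_N\|\le\tau\delta N^a$. $\square$

**THEOREM 4.3.** *Let $F$ satisfy (2.2) and let $0<t<\sigma$. Then $\mathcal E(\delta)=O(\delta^{\kappa(t)})$ if and only if $K(N)=O(N^{-t})$. In that case, and in particular for $\hat x\in H_t$,*
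$$\|\tilde x_{N_\delta}-\hat x\|=O(\delta^{\kappa(t)}).$$

*Proof.* If $K(N)=O(N^{-t})$, both rates follow from Proposition 2.2 and Lemmas 3.2 and 4.2 with $N=\delta^{-1/(t+a)}$. For $\hat x\in H_t$, this bound on $K$ follows on taking $z=P_N\hat x$.

Conversely, let $\mathcal E(\delta)=O(\delta^{\kappa(t)})$. Use Proposition 2.2 with $\delta$ a suitable constant multiple of $R^{-t-a}$. It gives a constant $B$ such that, for every large $R$, some $N\le R$ satisfies $b(N)\le BR^{-t}$. Taking $z=x_N$ in the definition of $K$, we obtain for $q>1$
$$K(qR)\le BR^{-t}+C_2(qR)^{-\sigma}N^\sigma K(N)\le BR^{-t}+C_2q^{-\sigma}K(R).$$
Choose $q$ with $C_2q^{t-\sigma}\le1/2$. Then $(qR)^tK(qR)\le Bq^t+\frac12R^tK(R)$. So $R^tK(R)$ is bounded along a geometric sequence, and hence everywhere by the monotonicity of $K$. $\square$

## 5. Rates That No Method Can Recover

A *method* in this section is an arbitrary map $T:(0,\infty)\times H\to H$, which assigns a reconstruction to $(\delta,\tilde y)$. It may depend on $F$ in any way. The letter $\omega$ denotes a sequence of zeros and ones.

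**LEMMA 5.1.** *Let $(u_k)$ be orthonormal, and let $w_k,\lambda_k>0$ satisfy $\sum w_k^2<\infty$ and $\sum\lambda_kw_k<\infty$. Suppose that, for all $\omega$,*
$$\hat x_\omega=x^0+\sum\omega_kw_ku_k,\qquad F(\hat x_\omega)=y^0+\sum\omega_k\lambda_kw_ku_k.$$
*Put $\delta_k=\sum_{l\ge k}\lambda_lw_l$. For every method $T$ there are $\omega$ and data $\tilde y_k$ such that, for all $k$,*
$$\|\tilde y_k-F(\hat x_\omega)\|\le\delta_k,\qquad\|T(\delta_k,\tilde y_k)-\hat x_\omega\|\ge w_k/2.$$

*Proof.* Given $\omega_l$ for $l<k$, put $\tilde y_k=y^0+\sum_{l<k}\omega_l\lambda_lw_lu_l$. Choose $\omega_k$ so that $\omega_kw_k$ differs from $\langle T(\delta_k,\tilde y_k)-x^0,u_k\rangle$ by at least $w_k/2$. $\square$

We shall construct operators for which (4.1) fails badly. The error $b(N)$ oscillates, and the position of its minima depends on $\omega$ through
$$\phi(\omega)=\sum_k2\omega_k4^{-k-1}\in[0,1/6].$$
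Note that $4^k\phi(\omega)\in\omega_k/2+[0,1/6]+\mathbb Z$.

Let $H=\ell^2$ and $Le_j=je_j$ for $j\ge1$, and write $x^{(j)}=\langle x,e_j\rangle$. Given $0<\varepsilon<1$, we call $F=L^{-a}-G$ *$\varepsilon$-linear* if it is continuously Fréchet differentiable on $H$ and
$$\|G(x)-G(z)\|_{a/2}\le\varepsilon\|x-z\|_{-a/2},\qquad\|G(x)-G(z)\|\le\varepsilon\|x-z\|_{-a}.\tag{5.1}$$
Such an $F$ satisfies (2.2) with $m=1-\varepsilon$ and $M=1+\varepsilon$. Moreover, $\|F(x)-F(z)\|$ lies between $(1\mp\varepsilon)\|x-z\|_{-a}$, and the tangential cone condition holds with constant $2\varepsilon/(1-\varepsilon)$.

Fix a smooth, compactly supported $g:\mathbb R\to[-2,2]$ with $g(u)=1/u-1$ on $[1/2,1]$. Fix also a smooth $\eta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. A *coupling* with source $i$, target $j>i$ and amplitude $v>0$ is a map
$$x\mapsto\chi(\gamma(x))e_j,\qquad\gamma(x)=i^{-(s+a)}g(x^{(i)}/v),$$
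where $\chi$ is smooth and $\chi(0)=0$. It satisfies both inequalities in (5.1) with $\varepsilon$ replaced by its *size*
$$j^{a/2}\,i^{-\sigma}v^{-1}\sup|g'|\,\sup|\chi'|.$$

Our maps $G$ will be sums of couplings with distinct targets, no target being a source. At each source, $\hat x^{(i)}$ will equal the amplitude $v$, so that every coupling vanishes at $\hat x$. If the sizes add up to at most $\varepsilon$, then the series converges, the series of derivatives converges uniformly, and $F$ is $\varepsilon$-linear.

For such operators (1.2) can be solved explicitly. At a source, $x_N^{(i)}=v/(1+\alpha i^{s+a})$. Hence
$$\gamma(x_N)=\alpha\ \text{ for }N\ge i,\qquad|\gamma(x_N)|\le2\alpha\ \text{ for all }N.\tag{5.2}$$
At the corresponding target,
$$x_N^{(j)}-\hat x^{(j)}=\frac{\chi(\gamma(x_N))-\alpha j^s\hat x^{(j)}}{j^{-a}+\alpha j^s}.\tag{5.3}$$

**THEOREM 5.2.** *Let $\sigma<r<t<s+a$ and $0<\varepsilon<1$. There are an $\varepsilon$-linear $F$ and solutions $\hat x_\omega$ with the following properties.*

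(a) *For each $\omega$ there is an a priori choice $\alpha_\omega(\delta)$ whose worst-case error is at most $\delta^{\kappa(t)-o(1)}$. The same holds for $c\,\alpha_\omega(\delta)$, for every fixed $c>0$.*

(b) *For every method there is an $\omega$ for which its worst-case error is at least $\delta^{\kappa(r)+o(1)}$ along a sequence $\delta\to0$.*

(c) *Let $\sigma<t_0<a$. If $r$ and $t$ are sufficiently close to $t_0$, then $F'$ is Lipschitz on $H$.*

Taking $r<t_0<t$, we see that for no $t_0\in(\sigma,s+a)$ can any method recover the rate $\mathcal E(\delta)=O(\delta^{\kappa(t_0)})$ whenever it holds.

*Proof.* Put $\nu=(r-\sigma)/(t-\sigma)$, so that $0<\nu<r/t$. For $k\ge k_0$ let
$$j_k=2^{k!},\quad i_k=\lceil j_k^\nu\rceil,\quad v_k=2^{-k}i_k^{-t},\quad w_k=16^{-k}j_k^{-r},\quad R_k=j_k^{(s+a-r)/(s+a-t)}.$$
Take $k_0$ so large that $j_{k-1}<i_k\le j_k^{r/t}$ and $i_k^{s+a}\ge2$. Then the functions $\gamma$ below take their values in $[-1,1]$.

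Let $\vartheta:\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to $0$ on $[-1/12,1/4]$ and to $1$ on $[5/12,3/4]$. With $\ell(\alpha)=(1-\log\alpha)^{1/2}$, define
$$\chi_k(\alpha)=j_k^sw_k\,\alpha\,\vartheta\big(4^k\ell(\alpha)\big)\,\eta\big(\alpha R_k^{s+a}\big),\qquad0<\alpha\le1,$$
and $\chi_k(\alpha)=0$ for $\alpha\le0$. Since $|\alpha\ell'|\le1$ and $|\alpha^2\ell''|\le1$,
$$|\chi_k'|\le C4^kj_k^sw_k,\qquad|\chi_k''|\le C16^kj_k^sw_kR_k^{s+a}.\tag{5.4}$$
Let $G$ be the sum of the couplings given by $i_k,j_k,v_k,\chi_k$, and put
$$\hat x_\omega=\sum_{k\ge k_0}\big(v_ke_{i_k}+\omega_kw_ke_{j_k}\big).$$
The $k$th size is at most $C8^kw_kj_k^\sigma i_k^{t-\sigma}\le C2^{-k}$. So $F$ is $\varepsilon$-linear if $k_0$ is large.

(a) Define $\alpha_n$ by $\ell(\alpha_n)=n+\phi(\omega)$ for integers $n\ge1$. Fix $c>0$ and let $\alpha=c\alpha_n=N^{-(s+a)}$. We claim that $b(N)\le2N^{-t}$ for large $n$.

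The error in coordinate $i_k$ is at most $v_k\min\{1,(i_k/N)^{s+a}\}\le2^{-k}N^{-t}$. By (5.2) and (5.3), the error in coordinate $j_k$ is at most
$$2w_k\min\{1,(j_k/N)^{s+a}\}.$$
This does not exceed $2\cdot16^{-k}N^{-t}$ if $N\le j_k^{r/t}$ or $N\ge R_k$.

For the remaining $k$ we have $j_k^{r/t}<N<R_k$. Then $\gamma(x_N)=\alpha$ and $\eta(\alpha R_k^{s+a})=1$. Moreover $k!\le C\log N\le Cn^2$, whence $4^k\le C\sqrt n$ and
$$4^k|\ell(\alpha)-\ell(\alpha_n)|\le4^k|\log c|/n\le1/12$$
for large $n$, uniformly in these $k$. Since $4^k\ell(\alpha_n)\in\omega_k/2+[0,1/6]+\mathbb Z$, it follows that $\vartheta(4^k\ell(\alpha))=\omega_k$. By (5.3), the error in coordinate $j_k$ is zero. Summation over $k$ proves the claim.

Since $\log\alpha_{n+1}/\log\alpha_n\to1$, we can choose $\alpha_\omega(\delta)$ among the $\alpha_n$ so that $\alpha_\omega(\delta)=\delta^{(s+a)/(t+a)+o(1)}$. Proposition 2.2 now gives (a).

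(b) We have $F(\hat x_\omega)=L^{-a}\hat x_\omega$. Apply Lemma 5.1 with $u_k=e_{j_k}$ and $\lambda_k=j_k^{-a}$. Here $\delta_k=j_k^{-r-a+o(1)}$, so $w_k=\delta_k^{\kappa(r)+o(1)}$.

(c) By (5.4) and $R_k\ge i_k$, the second derivative of the $k$th coupling is bounded by
$$C16^kj_k^sw_kR_k^{s+a}i_k^{-2(s+a)}v_k^{-2}=j_k^{\,\zeta+o(1)},$$
where
$$\zeta=s-r+(s+a)\frac{s+a-r}{s+a-t}-2\nu(s+a-t).$$
As $r,t\to t_0$, we have $\nu\to1$ and $\zeta\to t_0-a<0$. When $\zeta<0$ these bounds are summable, so $F'$ is Lipschitz. $\square$

Without a link condition there is a loss at low smoothness as well. In the next theorem $s=0$, and $F:H\to H$ is only continuous and monotone. The equation $F(x)+\alpha x=y$ has a unique solution $x(\alpha)$, which is Lipschitz in $y$ with constant $1/\alpha$ (cf. [6]). As in [11], we use the benchmark
$$\mathcal E_0(\delta)=\inf_{\alpha>0}\big(\|x(\alpha)-\hat x\|+\delta/\alpha\big).$$

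**THEOREM 5.3.** *Let $0<p\le1$.*

(a) *If $\mathcal E_0(\delta)=O(\delta^{p/(p+1)})$, then the balancing principle has error $O(\delta^{p/(p+2)})$.*

(b) *There are a Lipschitz monotone $F$ on $\ell^2$ and solutions $\hat x_\omega$, each with $\mathcal E_0(\delta)=O(\delta^{p/(p+1)})$, such that every method has, for some $\omega$, a worst-case error of at least $\delta^{p/(p+2)+o(1)}$ along a sequence $\delta\to0$.*

*Proof.* (a) Monotonicity gives $\langle x(\beta),\hat x-x(\beta)\rangle\ge0$. It also gives
$$\big(\alpha\|x(\alpha)\|-\beta\|x(\beta)\|\big)\big(\|x(\alpha)\|-\|x(\beta)\|\big)\le0,$$
so $\|x(\cdot)\|$ is nonincreasing. For small $\beta$, apply the hypothesis with $\delta$ a large multiple of $\beta^{p+1}$. It provides $\alpha\ge\beta$ with $\|x(\alpha)-\hat x\|\le C\beta^p$. Hence
$$\|x(\beta)-\hat x\|^2\le\|\hat x\|^2-\|x(\beta)\|^2\le\|\hat x\|^2-\|x(\alpha)\|^2\le2C\|\hat x\|\beta^p.$$
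Now apply Proposition 2.3 to the regularized solutions for $\tilde y$ and $\alpha=2^{-i}$, $1\le i\le\log_2(1/\delta)$, with $d_i=2^i\delta$. Its hypothesis holds with $2^k$ of order $\delta^{-2/(p+2)}$.

(b) Let $u_0,u_1,\dots$ be an orthonormal basis. For $k\ge1$ put
$$w_k=2^{-k^2},\qquad\lambda_k=4\,(144\cdot16^kw_k^2/p)^{1/p}.$$
Define $A$ by $Au_0=0$ and $Au_k=\lambda_ku_k$, and let $\hat x_\omega=u_0+\sum_{k\ge1}\omega_kw_ku_k$. For $\alpha=0$ and for $\alpha=2^{-n-\phi(\omega)}$, $n=0,1,\dots$, put
$$X=\hat x_\omega-\alpha^pu_0,\qquad Y=A\hat x_\omega-\alpha\hat x_\omega.$$
We show that all these pairs lie on the graph of one Lipschitz monotone map.

Consider two pairs, belonging to $(\omega,\alpha)$ and $(\omega',\beta)$ with $\alpha\ge\beta$. Put $d=\hat x_\omega-\hat x_{\omega'}$ and
$$D=\langle Ad,d\rangle+(\alpha-\beta)(\alpha^p-\beta^p).$$
Coordinatewise, $\langle\alpha\hat x_\omega-\beta\hat x_{\omega'},d\rangle\le\alpha\|d\|^2$. So the differences satisfy $\langle\Delta X,\Delta Y\rangle\ge D-\alpha\|d\|^2$.

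We claim that $\alpha\|d\|^2\le D/2$. We may assume that $\omega$ and $\omega'$ first differ at the index $k$. Then $\|d\|^2\le2w_k^2$ and $D\ge\lambda_kw_k^2$, which settles the case $\alpha\le\lambda_k/4$. Let $\alpha>\lambda_k/4$. Since $4^{-k}/3\le|\phi(\omega)-\phi(\omega')|\le1/6$, we have $1-\beta/\alpha\ge4^{-k}/6$. Therefore
$$D\ge p\alpha^{p-1}(\alpha-\beta)^2\ge\frac p{36}\,16^{-k}\alpha^{p+1}\ge4\alpha w_k^2,$$
and the claim follows.

Next, $\|\Delta Y\|\le\|Ad\|+(\alpha-\beta)\|\hat x_\omega\|+\beta\|d\|$. Here $\|Ad\|^2\le\|A\|D$, $(\alpha-\beta)^2\le D/p$ and $\beta^2\|d\|^2\le D/2$. Thus, for some $c>0$,
$$c\|\Delta Y\|^2\le D/2\le\langle\Delta X,\Delta Y\rangle.$$
So $X\mapsto X-2cY$ is well defined and nonexpansive. By the Kirszbraun–Valentine theorem [17], a nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension $U$ to the whole space. The map $F=(I-U)/(2c)$ is Lipschitz and monotone, and $F(X)=Y$.

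Taking $\alpha=0$ gives $F(\hat x_\omega)=A\hat x_\omega$. For $\alpha=2^{-n-\phi(\omega)}$ we have $F(X)+\alpha X=A\hat x_\omega-\alpha^{p+1}u_0$, and so $\|x(\alpha)-\hat x_\omega\|\le2\alpha^p$. This gives the bound on $\mathcal E_0$. Finally, Lemma 5.1 applies with $\delta_k=w_k^{1+2/p+o(1)}$. $\square$

## 6. The Cost of the Standard Rates

The a priori choices in Section 5 are tailored to the solution. We now ask for less. A pair $(F,\hat x)$ satisfying (2.2) has *order $t$* if $b(N)=O(N^{-t})$. By Proposition 2.2, this means exactly that the standard choice $\alpha=\delta^{(s+a)/(t+a)}$ has error $O(\delta^{\kappa(t)})$. The task is to attain this rate without knowing $t$. We keep the scale $Le_j=je_j$ and fix
$$\sigma<t'<t''<s+a.$$

The operator is now accessed through *inquiries*. An inquiry produces a point $x$, either chosen freely or obtained by a solve with any parameter and right side. It returns $x$, $F(x)$ and, if it exists, the whole operator $F'(x)$. Methods are deterministic, may choose their inquiries adaptively, and know $L,a,s,m,M,\delta$ and $\tilde y$.

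The lower bounds use the adversary argument of information-based complexity [16]. It is applied to couplings with $i=v=1$, so that $\gamma(x)=g(x^{(1)})$.

**LEMMA 6.1.** *There are $c,c',C>0$ with the following property. Let $0<\delta<1$, let $n$ be an integer with $1\le n\le c\log_2(1/\delta)$, and put $t_l=t'+l(t''-t')/n$. For $0\le l\le n$ there are a compact interval $I_l\subset[\frac12\delta^{-c},\infty)$, an integer $j_l\ge2$ in $I_l$, a number $w_l\in(0,1)$ and a smooth function $\chi_l$ such that:*

(i) *$I_n<I_{n-1}<\dots<I_0$, and $\chi_l$ is supported in $\{N^{-(s+a)}:N\in I_l\}$;*

(ii) *$j_l^{-a}w_l\le\delta$ and $w_l\ge\delta^{\kappa(t_l)-c'/n}$;*

(iii) *$|\chi_l(\alpha)-\alpha j_l^sw_l|\le N^{-t_l}(j_l^{-a}+\alpha j_l^s)$ for all $N\ge1$;*

(iv) *the coupling $\chi_l(\gamma(\cdot))e_{j_l}$ has size at most $C\delta^c$.*

*Proof.* Put $q=\delta^{-c/n}\ge2$ and $\mu=(s+a)/(s+a-t'')$. Define
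$$N_l=(\delta q^a)^{-1/(t_l+a)},\quad w_l=N_l^{-t_l},\quad j_l=\lceil qN_l\rceil,\quad I_l=[N_l/2,\,2q^{2\mu}N_l].$$
For $\alpha=N^{-(s+a)}>0$ let
$$\chi_l(\alpha)=j_l^sw_l\,\alpha\,\eta(N/N_l)\,\eta(q^{2\mu}N_l/N),$$
and let $\chi_l(\alpha)=0$ for $\alpha\le0$. If $ac\le1/2$, then $\delta q^a\le\delta^{1/2}$. Hence $N_l\ge\delta^{-1/(2t''+2a)}$, which is at least $\delta^{-c}$ for small $c$, and $j_l\le q^2N_l$.

With $d=(t''-t')/(2(t''+a)^2)$ we have $N_l/N_{l+1}\ge\delta^{-d/n}$. If $c(2\mu+2)<d$, this exceeds $q^{2\mu+2}\ge4q^{2\mu}$, which proves (i). Since $w_l=(\delta q^a)^{\kappa(t_l)}$, (ii) holds with $c'=ca\kappa(t')$.

For (iii), divide the left side by $j_l^{-a}+\alpha j_l^s$. The quotient is zero for $N_l\le N\le q^{2\mu}N_l$. For smaller $N$ it is at most $w_l\le N^{-t_l}$. For larger $N$ it is at most
$$w_l(j_l/N)^{s+a}\le N^{-t_l}q^{2(s+a)}(N_l/N)^{s+a-t_l}\le N^{-t_l}.$$
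Finally, the size is at most $Cj_l^\sigma w_l\le Cq^{2\sigma}N_l^{\sigma-t'}$. Since $t'>\sigma$, this gives (iv) for small $c$. $\square$

Let $\mathcal C_t$ be the class of pairs satisfying (2.2) with $m=1/2$ and $M=2$, for which $\|\hat x\|\le2$ and $b(N)\le2N^{-t}$ for all $N\ge1$. Let $\Lambda_n(\delta)$ be the infimum of those $\Lambda$ for which one method with at most $n$ inquiries has error at most $\Lambda\delta^{\kappa(t)}$ on $\mathcal C_t$ for every $t\in[t',t'']$. The output of the method may be any element of $H$.

**THEOREM 6.2.** *For all sufficiently small $\delta$ and $1\le n\le c\log_2(1/\delta)$,*
$$\tfrac12\,\delta^{-c'/n}\le\Lambda_n(\delta)\le12\,\delta^{-1/n}.$$
*Thus order $\log(1/\delta)$ inquiries are necessary and sufficient to keep $\Lambda_n(\delta)$ bounded. For the linear operators in these classes, $O(\log\log(1/\delta))$ inquiries suffice.*

*Proof.* Apply Proposition 2.3 to $\tilde x_N$ for $N=\delta^{-i/(an)}$, $1\le i\le n$, with $d_i=2\delta^{1-i/n}$. On $\mathcal C_t$ the $i$th error is at most $2d_i$ as soon as $N\ge\delta^{-1/(t+a)}$. At the first such index, $d_i\le2\delta^{\kappa(t)-1/n}$. This proves the upper bound.

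For the lower bound, run a method with constant $\Lambda$ on $F=L^{-a}$ and $\tilde y=e_1$, and call its output $u$. By Lemma 6.1(i), the supports of $\chi_0,\dots,\chi_n$ are disjoint. So there is an $l$ such that $\gamma(x)\notin\operatorname{supp}\chi_l$ at all the points $x$ produced by the inquiries. Put
$$F^*=L^{-a}-\chi_l(\gamma(\cdot))e_{j_l},\qquad x^*=e_1+w_le_{j_l}.$$
The operators $F^*$ and $L^{-a}$ agree near each of these points. Since regularized equations have unique solutions, the method receives the same answers for $F^*$, and again returns $u$.

By (5.2), (5.3) and Lemma 6.1, both $(L^{-a},e_1)$ and $(F^*,x^*)$ belong to $\mathcal C_{t_l}$ for small $\delta$. Also $\|F^*(x^*)-e_1\|\le\delta$. Hence
$$\delta^{\kappa(t_l)-c'/n}\le w_l\le\|u-e_1\|+\|u-x^*\|\le2\Lambda\delta^{\kappa(t_l)}.$$
The last assertion follows from Theorems 3.3 and 4.1. $\square$

A discrepancy principle may test many parameters, so Theorem 6.2 does not yet exclude it. A *local discrepancy principle* is a deterministic test that, given $\delta$, $\tilde y$ and $\alpha\in(0,1]$, accepts or rejects $\alpha$ after at most $n_0$ inquiries, where $n_0$ is fixed. The largest accepted $\alpha$ is selected, and the principle is counted as failing if there is no such value. Grids are covered by rejecting all other values.

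The definition includes Morozov's principle, the rule of [6, Section 2], and (3.1) with the least admissible $N_\delta$. It also includes every test built from $\tilde x_N$, its residual and $F'(\tilde x_N)$, such as those using the functionals of [4, 14].

**THEOREM 6.3.** *Consider any local discrepancy principle. Let $0<\varepsilon<1$ and $\xi=c'/(2n_0+2)$. There are $t\in[t',t'']$ and a single pair $(F,\hat x)$ of order $t$, with $F$ $\varepsilon$-linear, for which the worst-case error of the principle is not $O(\delta^{\kappa(t)-\xi})$.*

*Proof.* Suppose that no such pair exists. Start with $F_0=L^{-a}$ and $\hat x_0=e_1$. We add one coupling at each step.

At step $k\ge1$ the operator $F_{k-1}$ has finitely many couplings, each with $\chi=0$ near $0$. By (5.3), $b(N)=O(\alpha)$, so $(F_{k-1},\hat x_{k-1})$ has order $t''$. Apply Lemma 6.1 with $n=n_0+1$ and with $\delta=\delta_k$ so small that:

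- $\delta_k$ is less than its predecessors, and $\delta_k^\xi\le4^{-k}$;
- the new couplings have size at most $\varepsilon$, and their targets exceed all earlier targets;
- the supports of the new $\chi_l$ avoid the finitely many values of $\gamma$ at the points recorded in earlier steps.

The last condition can be met because these supports lie in intervals $(0,o(1))$ as $\delta\to0$.

Run the principle for $F_{k-1}$ with noise level $2\delta_k$ and data
$$\tilde y_k=F_{k-1}(\hat x_{k-1})+j_n^{-a}w_ne_{j_n}.$$
For $N\ge j_n$, the error in coordinate $j_n$ is at least $w_n/2\ge\frac12\delta_k^{\kappa(t'')-2\xi}$. By our supposition, if $\delta_k$ is small enough, the principle therefore selects some $N^*<j_n$.

Record the at most $n_0$ points produced by the test of $N^*$. There is an $l\in\{0,\dots,n_0\}$ such that $\gamma(x)\notin\operatorname{supp}\chi_l$ at all of them. Put
$$F_k=F_{k-1}-2^{-k}\chi_l(\gamma(\cdot))e_{j_l},\qquad\hat x_k=\hat x_{k-1}+2^{-k}w_le_{j_l}.$$

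Let $(F,\hat x)$ be the limit of these pairs. Then $F$ is $\varepsilon$-linear. Let $t$ be the least of the values $t_0,\dots,t_{n_0}$ that is used at infinitely many steps. The finitely many couplings with smaller $t_l$ contribute $O(\alpha)$ to $b(N)$, as does the first coordinate. By Lemma 6.1(iii), the others contribute at most $N^{-t}$ in total. So $(F,\hat x)$ has order $t$.

Now return to step $k$. By Lemma 6.1(ii),
$$\|\tilde y_k-F(\hat x)\|\le\delta_k+\sum_{i\ge k}2^{-i}\delta_i\le2\delta_k.$$
The maps $F$ and $F_{k-1}$ have the same values and derivatives at the points recorded in this step. Hence the test also accepts $N^*$ for $F$. The selected parameter thus satisfies $N\le N^*<j_n<\min I_l$.

Since $\tilde y_k^{(1)}=1$, we have $\gamma(\tilde x_N)=\alpha$, and $\chi_l(\alpha)=0$. As $\tilde y_k^{(j_l)}=0$, it follows that $\tilde x_N^{(j_l)}=0$. The error is therefore at least
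$$2^{-k}w_l\ge2^{-k}\delta_k^{\kappa(t_l)-2\xi}\ge2^k\delta_k^{\kappa(t_l)-\xi}.$$
Since $t_l=t$ for infinitely many $k$, this contradicts the supposition. $\square$

**REMARK 1.** The functional of [4] cannot replace $\Psi$ in Theorem 4.1 for all $s$. Take $F=L^{-a}$, $\hat x=e_1$ and $\tilde y=e_1+\delta e_j$, and put $u=\alpha/(1+\alpha)$. As $j\to\infty$, that functional tends to $(u^3+\delta^2)(u^4+\delta^2)^{-1/2}$. For a threshold $c\delta$ with $c>1$, this is below the threshold whenever $u^3<(c-1)\delta^2$. The functional increases with $\alpha$, and the error is at least $u$, so the worst-case error is at least of order $\delta^{2/3}$. In particular, the rate stated in [4] for $0<t\le s$ cannot hold when $t>2a$.

**REMARK 2.** The lower bounds concern the rate that (1.2) actually attains for a given solution. The solutions constructed need not belong to $H_t$, so there is no conflict with order optimality on balls of $H_t$. We have not decided the endpoint $t=\sigma$, nor whether the counterexamples can be chosen to be gradients of convex functionals.

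## REFERENCES

[1] A. B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, *USSR Comput. Math. Math. Phys.* 24 (1984), 181–182.

[2] S. George and K. Kanagaraj, Derivative free regularization method for nonlinear ill-posed equations in Hilbert scales, *Comput. Methods Appl. Math.*, doi:10.1515/cmam-2018-0019.

[3] S. George and M. T. Nair, Error bounds and parameter choice strategies for simplified regularization in Hilbert scales, *Integral Equations Operator Theory* 29 (1997), 231–242.

[4] S. George and M. T. Nair, An optimal order yielding discrepancy principle for simplified regularization of ill-posed problems in Hilbert scales, *Int. J. Math. Math. Sci.* (2003), 2487–2499.

[5] S. George, S. Pareth and M. Kunhanandan, Newton Lavrentiev regularization for ill-posed operator equations in Hilbert scales, *Appl. Math. Comput.* 219 (2013), 11191–11197.

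[6] B. Hofmann, B. Kaltenbacher and E. Resmerita, Lavrentiev's regularization method in Hilbert spaces revisited, *Inverse Probl. Imaging* 10 (2016), 741–764; arXiv:1506.01803.

[7] B. Hofmann and P. Mathé, Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales, *Inverse Problems* 34 (2018), 015007.

[8] O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* 35 (1990), 454–466.

[9] F. Natterer, Error bounds for Tikhonov regularization in Hilbert scales, *Applicable Anal.* 18 (1984), 29–37.

[10] S. Pereverzev and E. Schock, On the adaptive selection of the parameter in regularization of ill-posed problems, *SIAM J. Numer. Anal.* 43 (2005), 2060–2076.

[11] R. Plato, Converse results, saturation and quasi-optimality for Lavrentiev regularization of accretive problems, *SIAM J. Numer. Anal.* 55 (2017), 1315–1329; arXiv:1607.04879.

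[12] R. Plato and U. Hämarik, On pseudo-optimal parameter choices and stopping rules for regularization methods in Banach spaces, *Numer. Funct. Anal. Optim.* 17 (1996), 181–195.

[13] R. Plato, P. Mathé and B. Hofmann, Optimal rates for Lavrentiev regularization with adjoint source conditions, *Math. Comp.* 87 (2018), 785–801.

[14] U. Tautenhahn, On the method of Lavrentiev regularization for nonlinear ill-posed problems, *Inverse Problems* 18 (2002), 191–207.

[15] U. Tautenhahn and U. Hämarik, The use of monotonicity for choosing the regularization parameter in ill-posed problems, *Inverse Problems* 15 (1999), 1487–1505.

[16] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

[17] F. A. Valentine, A Lipschitz condition preserving extension for a vector function, *Amer. J. Math.* 67 (1945), 83–93.
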